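\documentclass[12pt]{article}
\usepackage{mathrsfs}
\usepackage{amssymb, amsthm, amsmath}

\newcommand{\bE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\sL}{\mathscr L}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cM}{c_{\mathsf M}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{A short proof of the capacity dependent rates for functional online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Guo and Shi obtained prediction and estimation rates for stochastic
gradient descent in the functional linear model. We give a short,
self-contained proof of all four of their main theorems. For decreasing
step-sizes, one induction on a scalar inequality controls bias and variance
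together, for both kinds of error. For constant step-sizes, a geometric series
suffices. The argument yields slightly more than the original statements:
every initial step-size up to $\kappa^{-2}$ is allowed, the estimation rates
need no moment condition, and the prediction rates need no logarithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

The setting of this paper is the functional linear model
\begin{gather}\label{model}
Y=\langle\beta^*,X\rangle_2+\varepsilon,
\end{gather}
where $\langle\cdot,\cdot\rangle_2$ is the inner product of $L^2(\cT)$,
$\cT=[0,1]^d$, and the slope $\beta^*\in L^2(\cT)$ is unknown. The covariate
$X$ is a centered random function with $\|X\|_2=1$ almost surely and with
continuous covariance $C(u,v)=\bE[X(u)X(v)]$. The noise satisfies
$\bE[\varepsilon\mid X]=0$ and $\bE[\varepsilon^2\mid X]\le\sigma^2$. This
covers centered noise of variance $\sigma^2$ independent of $X$, which is how
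the noise is treated in \cite[Section 4]{GGS}.

Fix a continuous, symmetric, positive semi-definite kernel $K\not\equiv0$ on
$\cT$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and
put $\kappa^2=\max_uK(u,u)$. Let $L_K$ and $L_C$ be the integral operators on
$L^2(\cT)$ with kernels $K$ and $C$. Given independent copies $(x_t,y_t)$ of
$(X,Y)$, stochastic gradient descent starts at $\hat\beta_1=0$ and computes
\begin{gather}\label{sgd}
\hat\beta_{t+1}=\hat\beta_t-\eta_t\bigl(\langle\hat\beta_t,x_t\rangle_2-y_t\bigr)L_Kx_t .
\end{gather}
There are two customary choices of step-sizes.
\begin{itemize}
\item In the \textit{online} setting the data never run out, and
$\eta_t=\eta_0t^{-\theta}$.
\item In the \textit{finite-horizon} setting the sample size $T$ is known in
advance, and $\eta_t=\eta_0T^{-\theta}$ for $1\le t\le T$.
\end{itemize}
The \textit{estimation error} is $\|\hat\beta_t-\beta^*\|_K^2$. The
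\textit{prediction error}, or excess generalization error, of
$\hat\varphi_t=\langle\hat\beta_t,\cdot\rangle_2$ is
\begin{gather*}
\cE(\hat\varphi_t)
=\bE_{(X,Y)}\bigl[(Y-\hat\varphi_t(X))^2-(Y-\langle\beta^*,X\rangle_2)^2\bigr]
=\|L_C^{1/2}(\hat\beta_t-\beta^*)\|_2^2 .
\end{gather*}

Apart from the spectral theorem for compact operators, we use only the
following standard facts. By definition $L_Cf=\bE[\langle f,X\rangle_2X]$, so
$L_C$ is positive semi-definite with $\Tr(L_C)=1$. By Mercer's theorem
\cite[Section 4.5]{SC}, $L_K$ is positive semi-definite with
$\Tr(L_K)\le\kappa^2$, and $L_K^{1/2}$ maps $L^2(\cT)$ into $\mathcal H_K$ with
$\|L_K^{1/2}f\|_K\le\|f\|_2$.

Guo, Guo and Shi \cite{GGS} proved rates for both errors in both settings. Our
purpose is to derive these rates by a simpler argument. We follow the mean
square error along one eigenvector, with eigenvalue $\lambda$, and at time $t$
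we ask whether $t\eta_t\lambda\le1$. If so, $\lambda$ is so small that the
initial error plus all the noise received so far is within the desired bound.
If not, the current step contracts by at least the factor $1-1/t$, which keeps
pace with any bound that decays no faster than $1/t$.

Section \ref{sec:main} states the theorems, and Section \ref{sec:disc} compares
the proof with earlier work. Section \ref{sec:decomp} derives the scalar
inequality. Sections \ref{sec:pred} and \ref{sec:est} deduce the prediction and
the estimation rates from it.

\section{Main Results}\label{sec:main}

Put $\sL_K=L_C^{1/2}L_KL_C^{1/2}$ and $\sL_C=L_K^{1/2}L_CL_K^{1/2}$. These
operators are $W^*W$ and $WW^*$ for $W=L_K^{1/2}L_C^{1/2}$. So they have the
same positive eigenvalues, with multiplicities, and
\begin{gather}\label{trace}
\Tr(\sL_C)=\Tr(\sL_K)\le\|L_K\|_{\mathsf{op}}\Tr(L_C)\le\kappa^2 .
\end{gather}
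The assumptions and Theorems \ref{thm1}--\ref{thm4} are numbered as in
\cite{GGS}. All references to that paper are to its arXiv version.

\begin{assumption}[Regularity for prediction]\label{a1}
$L_C^{1/2}\beta^*=\sL_K^rg^*$ with $r>0$ and $g^*\in L^2(\cT)$.
\end{assumption}

\begin{assumption}[Capacity]\label{a2}
$\Tr(\sL_K^s)<\infty$ with $0<s\le1$.
\end{assumption}

\begin{assumption}[Moments]\label{a3}
For a constant $\cM>0$ and all $f\in L^2(\cT)$,
\[
\bE[\langle X,f\rangle_2^4]\le\cM\bigl(\bE[\langle X,f\rangle_2^2]\bigr)^2 .
\]
\end{assumption}

In all four theorems, $\eta_0$ is any number in $(0,\kappa^{-2}]$. The
statements in \cite{GGS} require in addition that $\eta_0$ be at most $1$ and
at most a threshold depending on $\cM$ and $\Tr(\sL_K^s)$. The constants
$C_1,\dots,C_4$ below are independent of $t$ and $T$. They depend only on
$\eta_0$, $\theta$, $\sigma$, and the quantities $r$, $s$, $\cM$,
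$\Tr(\sL_K^s)$, $\|g^*\|_2$, $\|g^\dag\|_2$ in the assumptions used.

\subsection{Rates for the Prediction Error}

\begin{thm}\label{thm1}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold, and let
$\eta_t=\eta_0t^{-\theta}$ with
\begin{gather}\label{theta1}
0<\theta\le\frac{\min\{2r,2-s\}}{1+\min\{2r,2-s\}} .
\end{gather}
Then for all $t\ge1$,
\[
\bE[\cE(\hat\varphi_{t+1})]\le C_1
\begin{cases}
(t+1)^{-\theta},&0<s<1,\\
(t+1)^{-\theta}\log(t+1),&s=1.
\end{cases}
\]
\end{thm}

The largest $\theta$ in \eqref{theta1} gives \cite[Theorem 1]{GGS}. Remark
\ref{rem:half} removes the logarithm, and Remark \ref{rem:const} gives a simple
explicit constant for small $\eta_0$.

\begin{thm}\label{thm2}
Let Assumptions \ref{a1} and \ref{a3} hold. For every $T\ge1$, the constant
step-size $\eta_t=\eta_0T^{-2r/(2r+1)}$ gives
\[
\bE[\cE(\hat\varphi_{T+1})]\le C_2\,T^{-2r/(2r+1)} .
\]
\end{thm}

In \cite[Theorem 2]{GGS}, this rate is obtained under Assumption \ref{a2} with
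$s<1$, and with an extra factor $\log(T+1)$ when $s=1$.

\subsection{Rates for the Estimation Error}

\begin{assumption}[Regularity for estimation]\label{a4}
$\beta^*=L_K^{1/2}\sL_C^rg^\dag$ with $r>0$ and $g^\dag\in L^2(\cT)$.
\end{assumption}

\begin{thm}\label{thm3}
Let Assumption \ref{a2} hold with $s<1$, let Assumption \ref{a4} hold, and let
$\eta_t=\eta_0t^{-\theta}$ with
$\theta=\min\bigl\{\frac{2r+s}{2r+s+1},\frac12\bigr\}$. Then for all $t\ge1$,
\[
\bE[\|\hat\beta_{t+1}-\beta^*\|_K^2]\le C_3
\begin{cases}
(t+1)^{-2r/(1+s+2r)},&2r<1-s,\\
(t+1)^{-(1-s)/2}\log(t+1),&2r\ge1-s.
\end{cases}
\]
\end{thm}

\begin{thm}\label{thm4}
Let Assumptions \ref{a2} and \ref{a4} hold. For every $T\ge1$, the constant
step-size $\eta_t=\eta_0T^{-(s+2r)/(1+s+2r)}$ gives
\[
\bE[\|\hat\beta_{T+1}-\beta^*\|_K^2]\le C_4\,T^{-2r/(1+s+2r)} .
\]
\end{thm}

These are the rates of \cite[Theorems 3 and 4]{GGS}, where Assumption \ref{a3}
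is also imposed.

\section{Comparisons and Discussions}\label{sec:disc}

The kernel approach to Model \eqref{model} was developed for batch learning by
Yuan and Cai \cite{YC}. Chen, Tang, Fan and Guo \cite{CTFG} proved capacity
independent prediction rates for \eqref{sgd}, and \cite{GGS} added the capacity
condition and the estimation rates. The later extension to operator learning
by Yang and Shi \cite{YS} is again built on an error decomposition, and it
keeps a smallness condition on the initial step-size. Griebel and Oswald
\cite{GO} give an elementary proof of capacity independent estimation rates,
but for a regularized algorithm. The last-iterate upper bounds in
\cite{WZBGK,LWCZZW} concern other step-size schedules. We know of no earlier
proof of the rates above that is simpler than the one in \cite{GGS}.

That proof, in the tradition of \cite{YP}, expands the error into products of
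operators applied to martingale differences (Proposition 6 there). It bounds
the products and extends the moment condition to vectors (Lemmas 8 and 9,
Theorem 10). A separate induction shows that the risk stays bounded
(Proposition 11). It then remains to estimate
\begin{gather}\label{oldsum}
\sum_{k=1}^t\frac{\eta_k^2}{1+\bigl(\sum_{j=k+1}^t\eta_j\bigr)^\nu},
\end{gather}
which is done by comparison with an integral that is studied in five parameter
regimes (Lemmas 12 and 14). The estimation error needs a second decomposition
(Proposition 7, Theorem 13).

The sum \eqref{oldsum} arises because the worst eigenvalue is selected anew for
each $k$. We keep one eigenvalue fixed through time, and \eqref{oldsum} never
appears. Our online proof forms no products of contraction factors, and the
only sums it estimates are of the form $\sum_{k\le t}k^{-a}$. Boundedness of
the risk is read off from the rate inequality itself. Prediction and
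estimation are the cases $p=2$ and $p=1$ of the same recursion.

Several ingredients are known. A recursion for second moments along
eigenvectors is central to Varre, Pillaud-Vivien and Flammarion \cite{VPF}, who
treat noiseless data and constant step-sizes. Cutting the spectrum near
$1/(t\eta_t)$ is a familiar device; see \cite{WZBGK}. Comparing a scalar
recursion with a trial sequence goes back to Chung \cite{Chung}; see
\cite{JLMQ} for a recent general form. A variance bound of order $\eta$ for a
constant step-size $\eta$ appears in \cite{JKKNPS}. The use of Assumption
\ref{a3} through the Cauchy--Schwarz inequality, and the absorption of the risk
by means of a factor $1/2$, are taken from \cite{GGS}. Our contribution is the
two-case induction of Proposition \ref{prop:online}, whose trial sequence works
for all eigenvalues at once and is summable over them.

We end the discussion with a comment on Assumption \ref{a2}, which is not
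needed for the proofs of Theorems \ref{thm1}--\ref{thm4}. It is an instance of
the classical fact that a product of two Hilbert--Schmidt operators is of trace
class.

\begin{prop}\label{prop:half}
We have $\Tr(\sL_K^{1/2})\le\kappa$. So Assumption \ref{a2} always holds with
$s=1/2$.
\end{prop}

\begin{proof}
Let $f_i$ be orthonormal eigenvectors of $\sL_K=W^*W$ for its positive
eigenvalues $\lambda_i$. The vectors $h_i=\lambda_i^{-1/2}Wf_i$ are also
orthonormal, so the Cauchy--Schwarz inequality gives
\[
\sum_i\lambda_i^{1/2}=\sum_i\langle L_C^{1/2}f_i,L_K^{1/2}h_i\rangle_2
\le\sqrt{\Tr(L_C)\Tr(L_K)}\le\kappa.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:half}
Every $\theta$ allowed by \eqref{theta1} for $s=1$ is allowed for $s=1/2$.
Hence the logarithm in Theorem \ref{thm1} can be deleted. Also, Theorem
\ref{thm3} with $s=1/2$ gives online estimation rates with no capacity
assumption, namely $O(t^{-4r/(4r+3)})$ for $r<1/4$ and $O(t^{-1/4}\log t)$ for
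$r\ge1/4$. Convergence without a capacity assumption was left open in
\cite[Remark 1]{GGS}. This observation relies on the two trace-class operators
of the functional model, and it does not settle the analogous question in
\cite{YS} for general Hilbert spaces.
\end{remark}

\section{Error Decomposition along Eigenvectors}\label{sec:decomp}

The iterates depend on $\eta_0$ and $K$ only through the product $\eta_0K$.
Replacing $K$ by $\eta_0K$ multiplies $\sL_K$, $\sL_C$ and $\kappa^2$ by
$\eta_0$, and divides $\|\cdot\|_K^2$ by $\eta_0$. The assumptions persist,
with $\eta_0^{-r}g^*$ and $\eta_0^{-r-1/2}g^\dag$ in place of $g^*$ and
$g^\dag$. From now on we may therefore assume that
\[
\eta_0=1,\qquad \kappa\le1,\qquad 0<\eta_t\le1 .
\]

To handle both errors at once, define $A,B,g,p,c$ by the following table.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccccc}
&A&B&g&p&c\\\hline
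\text{prediction (Assumptions \ref{a1}, \ref{a3})}&\sL_K&L_C^{1/2}L_K&g^*&2&\cM\\
\text{estimation (Assumption \ref{a4})}&\sL_C&L_K^{1/2}&g^\dag&1&1
\end{array}
\]
Let $\delta_t=\hat\beta_t-\beta^*$, and let
$\rho_t=\langle\delta_t,x_t\rangle_2-\varepsilon_t$, where $\varepsilon_t$ is
the noise in $y_t$. Then \eqref{sgd} reads
$\delta_{t+1}=\delta_t-\eta_t\rho_tL_Kx_t$, with $\delta_1=-\beta^*$. Define
\[
w_1=-A^rg,\qquad w_{t+1}=w_t-\eta_t\rho_tBx_t .
\]
For prediction, $w_t=L_C^{1/2}\delta_t$, so $\cE(\hat\varphi_t)=\|w_t\|_2^2$.
For estimation, $\delta_t=L_K^{1/2}w_t$, so $\|\delta_t\|_K^2\le\|w_t\|_2^2$.
In both cases it suffices to bound $R_t=\bE\|w_t\|_2^2$, and in both cases
\begin{gather}\label{identities}
BL_C\delta_t=Aw_t,\qquad BL_CB^*=A^p .
\end{gather}

Let $\{\psi_i\}$ be an orthonormal basis of $L^2(\cT)$ with
$A\psi_i=\lambda_i\psi_i$. Here $\lambda_i\ge0$, and $\sum_i\lambda_i\le1$ by
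\eqref{trace}. Put
\begin{gather*}
g_i=\langle g,\psi_i\rangle_2,\qquad m_{t,i}=\bE[\langle w_t,\psi_i\rangle_2^2],\\
M_t=\sigma^2+c\max_{k\le t}R_k,\qquad N=\sigma^2+c\|g\|_2^2 .
\end{gather*}
Thus $R_t=\sum_im_{t,i}$, $m_{1,i}=\lambda_i^{2r}g_i^2$, and $M_t$ is
non-decreasing.

\begin{prop}\label{prop:rec}
For all $t$ and $i$,
\begin{gather}\label{rec}
m_{t+1,i}\le(1-\eta_t\lambda_i)^2\,m_{t,i}+M_t\,\eta_t^2\lambda_i^p .
\end{gather}
Moreover, $M_t\le(1+c)^{t-1}N<\infty$.
\end{prop}

\begin{proof}
Let $\bE_t$ denote expectation given the first $t-1$ observations, and put
$z=\langle Bx_t,\psi_i\rangle_2$. By \eqref{identities},
\[
\bE_t[\rho_tz]=\lambda_i\langle w_t,\psi_i\rangle_2,\qquad \bE_t[z^2]=\lambda_i^p .
\]
Furthermore,
\[
\bE_t[\rho_t^2z^2]\le\bE_t\bigl[(\sigma^2+\langle\delta_t,x_t\rangle_2^2)z^2\bigr]
\le(\sigma^2+c\|w_t\|_2^2)\lambda_i^p .
\]
For prediction, the last step is the Cauchy--Schwarz inequality followed by
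Assumption \ref{a3} with $f=\delta_t$ and $f=B^*\psi_i$. For estimation, it
follows from $|\langle\delta_t,x_t\rangle_2|\le\|\delta_t\|_2\le\|w_t\|_2$.

So $\langle w_{t+1},\psi_i\rangle_2=\langle w_t,\psi_i\rangle_2-\eta_t\rho_tz$
has conditional mean $(1-\eta_t\lambda_i)\langle w_t,\psi_i\rangle_2$ and
conditional variance at most $\eta_t^2(\sigma^2+c\|w_t\|_2^2)\lambda_i^p$.
This proves \eqref{rec}. Summing over $i$ gives $R_{t+1}\le R_t+M_t$, whence
$M_{t+1}\le(1+c)M_t$. Finally, $M_1\le N$.
\end{proof}

\section{Bounding the Prediction Error}\label{sec:pred}

\subsection{Bounds for General Step-sizes}

The two propositions of this subsection hold for $p=2$ and for $p=1$. We write
$\tau=\sum_i\lambda_i^s=\Tr(\sL_K^s)$.

\begin{prop}\label{prop:online}
Let $\tau<\infty$, let $\eta_t$ be non-increasing, and put $S_t=t\eta_t$ and
$Q_t=\sum_{k=1}^t\eta_k^2$. Let $b_t$ be a sequence such that $tb_t$ is
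non-decreasing and
\begin{gather}\label{barrier}
b_t\ge\max\bigl\{S_t^{-2r},\;S_t^{s-p}Q_t,\;\eta_t\bigr\}.
\end{gather}
Then for all $t\ge1$,
\begin{gather}\label{onlinebound}
R_{t+1}\le(\|g\|_2^2+\tau M_t)\,b_t .
\end{gather}
If also $b_t\to0$, then $M_t$ is bounded, and so $R_{t+1}=O(b_t)$.
\end{prop}

\begin{proof}
Fix $i$, and write $\lambda=\lambda_i$, $m_t=m_{t,i}$ and
$G_t=g_i^2+M_t\lambda^s$. We show by induction on $t$ that
\[
m_{t+1}\le G_tb_t .
\]
Summing this over $i$ gives \eqref{onlinebound}.

\smallskip\noindent\textit{Case 1: $\lambda S_t\le1$.} This case includes
$t=1$. Replace the factors $(1-\eta_k\lambda)^2$ in \eqref{rec} by $1$, and add
over $k\le t$:
\[
m_{t+1}\le g_i^2\lambda^{2r}+M_t\lambda^pQ_t
\le g_i^2S_t^{-2r}+M_t\lambda^sS_t^{s-p}Q_t\le G_tb_t .
\]

\noindent\textit{Case 2: $\lambda S_t>1$.} Now $t\ge2$ and
$\eta_t\lambda>1/t$, so
\[
(1-\eta_t\lambda)\,b_{t-1}\le\frac{t-1}{t}\,b_{t-1}\le b_t .
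\]
We also have $\eta_t\lambda^{p-1}\le\lambda^sb_t$. For $p=2$, this holds
because $\lambda\le\lambda^s$ and $\eta_t\le b_t$. For $p=1$, it holds because
$S_t\eta_t=t\eta_t^2\le Q_t$, so that
$\eta_t\le(\lambda S_t)^s\eta_t\le\lambda^sS_t^{s-1}Q_t$. The induction
hypothesis gives $m_t\le G_{t-1}b_{t-1}\le G_tb_{t-1}$, and \eqref{rec} yields
\[
m_{t+1}\le(1-\eta_t\lambda)\,G_tb_t+\eta_t\lambda\,M_t\lambda^sb_t\le G_tb_t .
\]
This completes the induction.

If $b_t\to0$, choose $n$ such that $b_t\le1$ and $c\tau b_t\le1/2$ for all
$t\ge n$. For such $t$, \eqref{onlinebound} gives
$\sigma^2+cR_{t+1}\le N+M_t/2$, and hence $M_{t+1}\le\max\{M_t,2N\}$.
Therefore $M_t\le\max\{M_n,2N\}\le2(1+c)^{n-1}N$ for every $t$.
\end{proof}

\begin{prop}\label{prop:const}
For each $T\ge1$, let $\eta_1=\dots=\eta_T=\eta=\eta(T)$. Put $V_T=\eta$ if
$p=2$, and $V_T=\tau\eta(T\eta)^s$ if $p=1$. If $V_T\to0$ as $T\to\infty$, then
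\[
R_{T+1}\le(r/e)^{2r}\|g\|_2^2\,(T\eta)^{-2r}+MV_T
\]
for all $T\ge1$, with $M$ independent of $T$.
\end{prop}

\begin{proof}
Iterate \eqref{rec}, and use
$\eta\lambda\sum_{k=0}^{T-1}(1-\eta\lambda)^{2k}\le\min\{1,T\eta\lambda\}$.
For $0\le t\le T$ this gives
\[
m_{t+1,i}\le e^{-2t\eta\lambda_i}\lambda_i^{2r}g_i^2
+M_T\,\eta\lambda_i^{p-1}\min\{1,T\eta\lambda_i\}.
\]
Bound the minimum by $1$ if $p=2$, and by $(T\eta\lambda_i)^s$ if $p=1$.
Summing over $i$, we get
\begin{gather}\label{constbound}
R_{t+1}\le\|g\|_2^2\max_{0\le\lambda\le1}\bigl(\lambda^{2r}e^{-2t\eta\lambda}\bigr)+M_TV_T .
\end{gather}
For $t=T$ the maximum is at most $(r/e)^{2r}(T\eta)^{-2r}$, so it remains to
bound $M_T$. Choose $n$ such that $cV_T\le1/2$ for all $T\ge n$. For such $T$,
\eqref{constbound} with $0\le t<T$ gives $M_T\le N+M_T/2$, that is, $M_T\le2N$.
For $T<n$, Proposition \ref{prop:rec} gives $M_T\le(1+c)^{n-1}N$.
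\end{proof}

\subsection{The Online and Finite-horizon Settings}

\begin{proof}[Proof of Theorem \ref{thm1}]
Apply Proposition \ref{prop:online} with $p=2$, $S_t=t^{1-\theta}$ and
\[
b_t=t^{-\theta}H_t,\qquad H_t=\sum_{k=1}^tk^{-1-(1-s)(1-\theta)} .
\]
Clearly $tb_t$ is non-decreasing and $b_t\ge t^{-\theta}=\eta_t$. Condition
\eqref{theta1} says that $2r(1-\theta)\ge\theta$ and that
$a:=(2-s)(1-\theta)-\theta\ge0$. The first inequality gives
$S_t^{-2r}\le t^{-\theta}\le b_t$. The second gives
\[
S_t^{s-2}Q_t=t^{-\theta}\sum_{k=1}^tt^{-a}k^{-2\theta}
\le t^{-\theta}\sum_{k=1}^tk^{-a-2\theta}=b_t .
\]
So \eqref{barrier} holds. Finally, $H_t$ is bounded if $s<1$, and
$H_t\le1+\log t$ if $s=1$. Hence $b_t\to0$, and $R_{t+1}=O(b_t)$ is the
asserted bound.
\end{proof}

\begin{remark}\label{rem:const}
In this proof $b_t\le t^{-\theta}(1+\log t)\le1/\theta$. If $2c\tau\le\theta$,
then \eqref{onlinebound} and $R_1\le\|g\|_2^2$ give
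$M_t\le\sigma^2+c\|g\|_2^2/\theta+M_t/2$, so
$\tau M_t\le2\tau\sigma^2+\|g\|_2^2$. Undoing the normalization, we obtain
\[
\bE[\cE(\hat\varphi_{t+1})]\le
2\bigl(\eta_0^{-2r}\|g^*\|_2^2+\sigma^2\eta_0^s\,\Tr(\sL_K^s)\bigr)\,t^{-\theta}H_t
\]
whenever $\eta_0\le\kappa^{-2}$ and $2\cM\eta_0^s\Tr(\sL_K^s)\le\theta$. The
latter restriction is of the same kind as the one in \cite{GGS}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm2}]
Apply Proposition \ref{prop:const} with $p=2$ and $\eta=T^{-2r/(2r+1)}$. Both
$(T\eta)^{-2r}$ and $V_T$ are equal to $T^{-2r/(2r+1)}$.
\end{proof}

\section{Bounding the Estimation Error}\label{sec:est}

We now use the same two propositions with $p=1$.

\begin{proof}[Proof of Theorem \ref{thm3}]
In Proposition \ref{prop:online}, take
\[
b_t=S_t^{s-1}Q_t=t^{-(1-s)(1-\theta)}\sum_{k=1}^tk^{-2\theta}.
\]
Then $tb_t$ is non-decreasing. The sum is at least $t^{1-2\theta}$, so
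$b_t\ge t^{s(1-\theta)-\theta}\ge\eta_t$. Since $\theta\le(2r+s)(1-\theta)$, we
also have $t^{s(1-\theta)-\theta}\ge t^{-2r(1-\theta)}=S_t^{-2r}$. So
\eqref{barrier} holds.

If $2r<1-s$, then $\theta=\frac{2r+s}{2r+s+1}<\frac12$. The sum is at most
$t^{1-2\theta}/(1-2\theta)$, and so $b_t\le t^{-2r/(1+s+2r)}/(1-2\theta)$. If
$2r\ge1-s$, then $\theta=\frac12$ and $b_t\le t^{-(1-s)/2}(1+\log t)$. In both
cases $b_t\to0$, and $R_{t+1}=O(b_t)$ is the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Apply Proposition \ref{prop:const} with $\eta=T^{-(s+2r)/(1+s+2r)}$. Since
$T\eta=T^{1/(1+s+2r)}$, both $(T\eta)^{-2r}$ and $\eta(T\eta)^s$ are equal to
$T^{-2r/(1+s+2r)}$.
\end{proof}

\end{document}
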